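\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xcolor,hyperref}
\colorlet{shadecolor}{orange!15}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\lambda}
\newcommand{\tK}{\widetilde K}
\newcommand{\tM}{\widetilde M}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{How Small Can a Linear Sketch for Low-Rank Approximation Be?\\ Sketch the Powers of the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketch-and-precondition methods for low-rank approximation converge at a rate set by the accuracy of their sketch. The standard sketch whose size is independent of the matrix dimensions is the bilinear sketch $S^\top AT$. At rank $k$ and relative accuracy $\eps$ it holds $\Theta(k^2/\eps^4)$ numbers, which is optimal among bilinear sketches for estimating the rank-$k$ error. We introduce the \emph{Multilevel Error-Power Sketch} (\texttt{MEPS}), a data-oblivious linear sketch of $k^2\eps^{-2}\log^{O(1)}(1/\eps)$ real numbers. For any fixed matrix $A$, with probability $0.9$, it determines (a) every squared singular value up to $\eps(\sigma_i^2+\|A-A_k\|_F^2/k)$, (b) the optimal error $\|A-A_k\|_F^2$ up to a factor $1\pm\eps$, and (c) two matrices $X,Y$ with $k$ columns for which $(AX)(Y^\top A)$ is a $(1+\eps)$-optimal rank-$k$ approximation in Frobenius norm. No spectral gap or condition number bound is assumed. The same sketch preconditions shifted inverse iteration at all shifts far enough from the spectrum. For small $\eps$ and large enough matrices, we prove that every linear sketch needs $\Omega(k^2/\eps^2)$ numbers for each of (a), (b) and (c).
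\end{abstract}

\begin{shaded}
\centering\emph{``The purpose of computing is insight, not numbers.''}\\[4pt]
\textbf{R. W. Hamming}, \texttt{Numerical Methods for Scientists and Engineers}
\end{shaded}

\tableofcontents

\section{Introduction}

Randomized numerical linear algebra replaces a large matrix by a small random summary, called a sketch. For a least-squares problem with $k$ columns, the price of accuracy is well understood. A Gaussian sketch $S^\top A$ with $O(k/\eps^2)$ rows preserves all singular values up to a factor $1\pm\eps$. Used as a preconditioner, it gives an iteration that contracts by $O(\eps)$ per step \cite{RT08,PW16}. This sketch holds $O(k^2/\eps^2)$ numbers, however many rows $A$ has.

In low-rank approximation both dimensions are large. Xu and Lu \cite{XL25} brought \texttt{sketch-and-precondition} to this setting with their Error-Powered Sketched Inverse Iteration (\texttt{EPSI}). Its local rate is the error of a Nystr\"om approximation divided by the spectral gap, and its sketch grows with the dimension of the matrix. The usual way to remove the dimension is to sketch on both sides. Each side then needs width $k/\eps^2$, so the sketch holds $k^2/\eps^4$ numbers \cite{AN13,BWZ16,LLW24}. This leaves the following question.
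\begin{shaded}
\emph{Can rank-$k$ approximation of an arbitrary matrix be sketched as cheaply as a least-squares problem with $k$ columns?}
\end{shaded}
We show that it can, up to logarithms of $1/\eps$. A \emph{linear sketch of size $N$} is a random linear map $\R^{n\times d}\to\R^N$, drawn independently of the input. It \emph{determines} a quantity if that quantity can be computed from the $N$ numbers and the randomness of the map. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, let $A_k$ be a best rank-$k$ approximation, and put
\[
\tau=\|A-A_k\|_F^2,\qquad \lambda=\tau/k .
\]

\begin{theorem}[Main result]\label{thm:main}
Let $k\ge1$ and $0<\eps\le\frac12$. For all $n,d$ there is a linear sketch of size $O\big(k^2\eps^{-2}\log^{15}(1/\eps)\big)$ that, for every fixed $A\in\R^{n\times d}$, determines all of the following with probability at least $0.9$:
\begin{itemize}
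\item[(a)] numbers $\ts_i$ with $|\ts_i^2-\sigma_i^2|\le\eps(\sigma_i^2+\lambda)$ for every $i$;
\item[(b)] a number $\tilde\tau$ with $|\tilde\tau-\tau|\le\eps\tau$;
\item[(c)] matrices $X\in\R^{d\times k}$ and $Y\in\R^{n\times k}$ with $\|A-(AX)(Y^\top A)\|_F^2\le(1+\eps)\tau$.
\end{itemize}
Conversely, let $\eps\le1/2000$, $d>k$ and $n\ge Ck/\eps^2$ for an absolute constant $C$. A linear sketch that achieves any one of (a), (b), (c) with probability $0.9$ for every $A$ has size $\Omega(k^2/\eps^2)$.
\end{theorem}

Our starting point is the idea in \cite{XL25} of working with the error of a sketch. A coarse sketch splits the matrix into a low-rank part and an error of small norm. By the Woodbury identity, the spectrum above that norm is governed by a few powers of the error, compressed to the range of the low-rank part. We estimate these powers at several accuracies at once. The difference between two consecutive estimates is small, so a narrow sketch is enough to multiply it by the error once more. As a result, \textbf{a wide sketch on one side of the matrix only ever meets a narrow sketch on the other side.}

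The closest earlier results are those of Li, Lin and Woodruff \cite{LLW24} and of Boutsidis, Woodruff and Zhong \cite{BWZ16}. The first paper proves that $\Theta(k^2/\eps^4)$ is the optimal size of a \emph{bilinear} sketch for (b). The second obtains a matrix $X$ as in (c) from a bilinear sketch of that size. To our knowledge these were the smallest dimension-free linear sketches for the two tasks.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\hline\hline
 & \textbf{Bilinear sketch} & \textbf{This work} & \textbf{Any linear sketch}\\
\hline\hline
Singular values & $O(k^2/\eps^4)$ \cite{AN13,CNW16} & $\widetilde O(k^2/\eps^2)$ & $\Omega(k^2/\eps^2)$ \cite{LW16}\\
Rank-$k$ error & $\Theta(k^2/\eps^4)$ \cite{LLW24} & $\widetilde O(k^2/\eps^2)$ & $\Omega(k^2/\eps^2)$, Section \ref{sec:lower}\\
Rank-$k$ approximation & $O(k^2/\eps^4)$ \cite{BWZ16} & $\widetilde O(k^2/\eps^2)$ & $\Omega(k^2/\eps^2)$, Section \ref{sec:lower}\\
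\hline
\end{tabular}
\caption{Sizes of dimension-free sketches. $\widetilde O$ hides powers of $\log(1/\eps)$ only.}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We determine the linear sketching complexity of (a), (b) and (c) up to powers of $\log(1/\eps)$. In particular, the $\eps^{-4}$ lower bound for bilinear sketches does not extend to general linear sketches.
\item Taking $k=1$ in (a) gives \emph{all} eigenvalues of $A^\top A$ to within $2\eps\|A\|_F^2$ from $\widetilde O(\eps^{-2})$ numbers. Up to logarithms, this is the size of the classical sketch for their sum $\|A\|_F^2$ alone.
\item Part (c) gives a two-pass algorithm for a matrix presented by additive entry updates. The first pass forms the sketch, and the second forms $AX$ and $Y^\top A$. It stores $O((n+d)k)+\widetilde O(k^2/\eps^2)$ real numbers, not counting the random matrices. With shared randomness, the same bound holds for the communication per server when $A$ is a sum of matrices held by different servers. The additive term in \cite{BWZ16} is $O(k^2/\eps^4)$.
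\item The sketch is also a preconditioner (Theorem \ref{thm:precond}). At a shift midway between $\sigma_k$ and $\sigma_{k+1}$ it gives the rate $4\eps(\sigma_k^2+\lambda)/(\sigma_k^2-\sigma_{k+1}^2)$, provided this is at most $\frac12$. The rate has the error-over-gap form of \texttt{EPSI}, and the sketch no longer grows with the dimension.
\end{itemize}

\subsection{Preliminary}

\paragraph{Sketching the Spectrum} Swartworth and Woodruff \cite{SW23} estimate the signed eigenvalues of a symmetric matrix to within $\delta\|A\|_F$ from an optimal $O(\delta^{-4})$ numbers. For singular values, part (a) with $k=1$ and $\eps=\delta^2/2$ matches this up to logarithms. It also estimates singular values of order $\|A\|_F$ to within $O(\delta^2)\|A\|_F$. Length-squared sampling gives dimension-free bounds as well \cite{BT24,MWW26}, and \cite{BT24} reaches an $\eps^{-2}$ dependence for matrix polynomials. Those samples depend on the input, so they are not linear sketches.

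\paragraph{Relationship with Multilevel Methods} Estimating small corrections cheaply is the principle of multilevel Monte Carlo \cite{Gil08}. Our recursion \eqref{eq:rec} has the form of a multilevel Picard iteration \cite{EHJK21}. The blocks that we record form a hyperbolic cross, as in multi-index Monte Carlo \cite{HNT16}. The reduction to a small matrix function is the classical Weinstein--Aronszajn reduction \cite{Kat66}. The coarse split is a generalized Nystr\"om approximation \cite{CW09,Nak20}, and the cyclic trace estimator in Theorem \ref{thm:res} follows \cite{BCK18}.

\paragraph{Gaussian Sketches} A \emph{Gaussian matrix of width $w$} has $w$ columns and independent $\mathcal N(0,1/w)$ entries. For $q\ge1$ define the norm
\[
\|X\|_{(q)}=\big(\|X\|^2+\|X\|_F^2/q\big)^{1/2}.
\]
If $X$ has rank at most $q$, then $\|X\|_{(q)}\le\sqrt2\|X\|$. We use three known facts.

\begin{fact}[{\cite[Theorem 1]{CNW16}}]\label{f:amm}
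Let $X,Y$ be fixed, let $0<\alpha\le\frac14$, and let $S$ be Gaussian of width at least $Cq/\alpha^2$. With probability at least $1-e^{-q}$,
\[
\|X(SS^\top-I)Y\|\le\alpha\|X\|_{(q)}\|Y\|_{(q)}.
\]
In particular, $\|Q^\top SS^\top Q-I\|\le2\alpha$ with this probability if $Q$ has at most $q$ orthonormal columns.
\end{fact}

\begin{fact}[Gaussian second moments]\label{f:var}
If $S$ is Gaussian of width $w$, then
\[
\E\|X(SS^\top-I)Y\|_F^2\le\tfrac2w\|X\|_F^2\|Y\|_F^2,\qquad \operatorname{Var}\tr(SS^\top X)\le\tfrac2w\|X\|_F^2 .
\]
\end{fact}

\begin{fact}[Projection-cost preservation \cite{CEM15,MM20}, applied on both sides]\label{f:pcp}
Let $S,T$ be independent Gaussian matrices of width $Ck$. With probability at least $0.99$, the squared Frobenius distance from $S^\top AT$ to the matrices of rank at most $k$ lies in $[\tau/2,2\tau]$. Thus a sketch of size $O(k^2)$ determines a number $\hl\in[\lambda,4\lambda]$.
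\end{fact}

\paragraph{Notation} The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. In a matrix equation, $O(\delta)$ is a matrix of spectral norm at most $C\delta$. The letter $C$ denotes an absolute constant that may change from line to line. In error bounds it does not depend on the small constant $c_0$ chosen below. We write $n_-(\cdot)$ for the number of negative eigenvalues, and set
\[
B=A^\top A,\qquad \cA=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad
\Delta(z)=\operatorname{dist}\big(z,\{0,\pm\sigma_1,\pm\sigma_2,\dots\}\big)\le|z| .
\]
The matrix $\cA$ is the \emph{dilation} of $A$. Its nonzero eigenvalues are the nonzero $\pm\sigma_i$, and a linear sketch of $\cA$ is a linear sketch of $A$.

\section{Multilevel Error-Power Sketch}

We begin with the coarse split. Its proof uses standard arguments and is given in Appendix \ref{app:coarse}.

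\begin{lemma}[Coarse split]\label{lem:coarse}
Let $s\ge k$ be an integer. There are an integer $m$ with $s\le m\le Cs$, a random matrix $\Omega$ with $O(m)$ columns that is independent of $A$, and a linear sketch of size $O(m^2)$, such that the following holds with probability $1-O(e^{-s})$. We have
\[
\cA=U\Lambda U^\top+\cE,\qquad U=\diag(U_L,U_R),\qquad \Lambda=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},
\]
where $\Sigma$ is a positive diagonal $r\times r$ matrix with $2r\le m$, and the singular values of $U$ lie in $[\frac12,2]$. The matrix $\cE$ is the dilation of $E=A-U_L\Sigma U_R^\top$ and satisfies $\|\cE\|_{(m)}^2\le\tau/s$. The sketch determines $\Sigma$ and a matrix $C_U$ with $U=\cA\Omega C_U$.
\end{lemma}

Neither $U$ nor $\cE$ is stored. To \emph{observe} a pair $(S,S')$ means to record $S^\top\cA S'$, $S^\top\cA\Omega$ and $S'^\top\cA\Omega$. These are oblivious linear measurements. They determine $S^\top U$, $S'^\top U$ and
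\[
S^\top\cE S'=S^\top\cA S'-(S^\top U)\Lambda(S'^\top U)^\top .
\]

Let $c_0>0$ be a sufficiently small absolute constant. Let $h$ be the least positive integer with $h4^{-h}\le c_0\eps$, and put $\eps_0=4^{-h}$. Then $h=O(\log(1/\eps))$ and $1/\eps_0=O(h/\eps)$.

\begin{framed}
\noindent\textbf{Algorithm: Multilevel Error-Power Sketch (\texttt{MEPS}).} All Gaussian matrices are independent.
\begin{enumerate}
\item Record the sketch of Fact \ref{f:pcp}. Draw Gaussian $\Phi,\Psi$ of width $\ell=k/\eps_0$, and record $\Phi^\top A\Psi$. Put $\bar\Psi=\binom0\Psi\in\R^{(n+d)\times\ell}$.
\item For each \emph{scale} $a=0,\dots,h-1$, set $s=100h4^ak$ and $J=2(h-a)$, and do the following.
\begin{itemize}
\item Record the sketch of Lemma \ref{lem:coarse}.
\item For $0\le j,b\le J$, draw a Gaussian $S_j^{(b)}$ of width $Cm(J+1)^44^b$.
\item Observe $(S_{j+1}^{(b)},S_j^{(c)})$ for all $j<J$ and $b+c\le J$.
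\item Observe $(\bar\Psi,S_j^{(c)})$ for all $j$ and $c\le J/2$.
\end{itemize}
\item At scale $0$, draw $\lceil\eps^{-2}\rceil$ families of $J$ Gaussian matrices of width $m$. Observe all pairs within each family.
\end{enumerate}
\end{framed}

One scale in step 2 records $O(J^{10}m^24^J)$ numbers. Since $m2^J=O(hk/\eps_0)=O(h^2k/\eps)$ and there are $h$ scales, step 2 records $O(h^{15}k^2/\eps^2)$ numbers. Steps 1 and 3 record fewer. This is the size claimed in Theorem \ref{thm:main}.

Each scale has an \emph{accuracy} $\eta$ and an \emph{error level} $\rho$, both determined by the sketch:
\[
\eta=2^{-J}=4^a\eps_0,\qquad \rho^2=\frac{\hl}{100h4^a}\ \ge\ \frac\tau s\ \ge\ \|\cE\|_{(m)}^2 .
\]

\subsection{Accuracy Analysis of the Multilevel Error-Power Sketch}

We fix a scale and estimate the compressed powers $M_j=U^\top\cE^jU$.

\paragraph{Proof Sketch.} Inserting a sketch of width $4^J$ (in units of $m$) between all factors of $U^\top\cE^jU$ would give accuracy $2^{-J}$, but the recorded blocks would have size $16^J$. We keep estimates $U_j^{(b)}$ of $\cE^jU$ with error $2^{-b}$ for every $b$. The difference $U_j^{(c)}-U_j^{(c-1)}$ has norm $O(2^{-c})$, so width $4^{b-c}$ multiplies it by $\cE$ with error $2^{-b}$. The estimate at level $b$ thus uses widths at most $4^b$, and it is later read only through widths at most $4^{J-b}$.

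\medskip
Write $D_j^{(b)}=S_j^{(b)}S_j^{(b)\top}$ and $\delta U_j^{(c)}=U_j^{(c)}-U_j^{(c-1)}$, with $U_j^{(-1)}=0$. For $0\le b\le J$ define
\begin{equation}\label{eq:rec}
U_0^{(b)}=U,\qquad U_{j+1}^{(b)}=\cE\sum_{c=0}^bD_j^{(b-c)}\,\delta U_j^{(c)} .
\end{equation}
Let $\tM_j$ be the symmetric part of $U^\top\sum_{c=0}^JD_j^{(J-c)}\delta U_j^{(c)}$.

\begin{lemma}[Powers of the error]\label{lem:multi}
For $0\le j\le J$, the sketch determines $\tM_j$ and $\bar\Psi^\top U_j^{(J/2)}$. With probability $1-O(J^3e^{-m})$, for all $0\le j,b\le J$,
\[
\|U_j^{(b)}-\cE^jU\|\le2^{-b}\rho^j,\qquad \|\tM_j-M_j\|\le\eta\rho^j .
\]
\end{lemma}

\begin{proof}
We claim that $S_j^{(b')\top}U_j^{(b)}$ is determined whenever $b+b'\le J$. For $j=0$ this holds because $S_0^{(b')}$ occurs in an observed pair. For the inductive step,
\[
S_{j+1}^{(b')\top}U_{j+1}^{(b)}=\sum_{c=0}^b\Big[S_{j+1}^{(b')\top}\cE S_j^{(b-c)}\Big]\Big[S_j^{(b-c)\top}\delta U_j^{(c)}\Big].
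\]
The first bracket is determined because $b'+(b-c)\le J$. The second is determined by induction because $(b-c)+c\le J$. The same formula with $\bar\Psi$ on the left and $b=J/2$ gives $\bar\Psi^\top U_{j+1}^{(J/2)}$, and $\bar\Psi^\top U$ is determined directly. Each term of $\tM_j$ is a product of the determined matrices $U^\top S_j^{(J-c)}$ and $S_j^{(J-c)\top}\delta U_j^{(c)}$.

For the accuracy, put $\beta=1/(30(J+1)^2)$. The matrix $\delta U_j^{(c)}$ has at most $m$ columns and is independent of every $S_j^{(b)}$. By Fact \ref{f:amm} and a union bound, with the stated probability,
\begin{equation}\label{eq:amm}
\big\|X(D_j^{(b)}-I)\,\delta U_j^{(c)}\big\|\le\sqrt2\,\beta2^{-b}\|X\|_{(m)}\|\delta U_j^{(c)}\|
\end{equation}
for all $j,b,c$ and $X\in\{\cE,U^\top\}$. We show by induction on $j$ that
\[
\|U_j^{(b)}-\cE^jU\|\le\frac{j}{6(J+1)}\,2^{-b}\rho^j .
\]
This is trivial for $j=0$. If it holds for $j$, then $\|\delta U_j^{(c)}\|\le3\cdot2^{-c}\rho^j$ for all $c\ge0$, where we use $\|U\|\le2$ for $c=0$. The differences telescope, so
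\[
U_{j+1}^{(b)}-\cE^{j+1}U=\cE\big(U_j^{(b)}-\cE^jU\big)+\sum_{c=0}^b\cE\big(D_j^{(b-c)}-I\big)\delta U_j^{(c)} .
\]
By \eqref{eq:amm} the sum has norm at most $5\beta(J+1)2^{-b}\rho^{j+1}=2^{-b}\rho^{j+1}/(6(J+1))$. This completes the induction. The same decomposition with $U^\top$ in place of $\cE$, together with $\|U\|_{(m)}\le3$, gives
$\|\tM_j-M_j\|\le\big(\frac13+15\beta(J+1)\big)\eta\rho^j\le\eta\rho^j$.
\end{proof}

Since $m\ge s\ge100h$, Fact \ref{f:pcp} and Lemmas \ref{lem:coarse} and \ref{lem:multi} hold at all scales together with probability at least $0.98$. \textbf{We assume this event until the end of Section \ref{sec:precond}.} It does not involve $\Phi$, $\Psi$ or step 3.

For complex $z\ne0$ with $|z|\ge4\rho$, define
\begin{align*}
R(z)&=(zI-\cE)^{-1}, & M(z)&=U^\top R(z)U, & K(z)&=\Lambda^{-1}-M(z),\\
&& \tM(z)&=\textstyle\sum_{j=0}^J\tM_jz^{-j-1}, & \tK(z)&=\Lambda^{-1}-\tM(z).
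\end{align*}
The sketch determines $\tK(z)$ for all such $z$ at once.

\begin{lemma}[Reduced resolvent]\label{lem:K}
We have $\|\tK(z)-K(z)\|\le3\eta/|z|$. If $\Delta=\Delta(z)>0$, then $K=K(z)$ is invertible and
\begin{equation}\label{eq:wood}
(zI-\cA)^{-1}=R+RUK^{-1}U^\top R,\qquad \|K^{-1}\|\le12|z|^2/\Delta .
\end{equation}
If moreover $72\eta|z|\le\Delta$, then $\|\tK^{-1}\|\le24|z|^2/\Delta$ and $\|I-\tK^{-1}K\|\le72\eta|z|/\Delta$.
\end{lemma}

\begin{proof}
Expand $R=\sum_{j\ge0}\cE^jz^{-j-1}$. By Lemma \ref{lem:multi}, the terms $j\le J$ contribute at most $4\eta/(3|z|)$ to $\|\tK-K\|$. The other terms contribute at most $4\cdot4^{-J}/(3|z|)$, since $\|M_j\|\le4\rho^j$. The identity in \eqref{eq:wood} is the Woodbury identity. It can be rearranged as
\[
UK^{-1}U^\top=(zI-\cE)(zI-\cA)^{-1}(zI-\cE)-(zI-\cE).
\]
Hence $\|K^{-1}\|\le4\big(\frac{25}{16}|z|^2/\Delta+\frac54|z|\big)\le12|z|^2/\Delta$. Under the last hypothesis $\|K^{-1}\|\|\tK-K\|\le\frac12$, and the remaining bounds follow from a Neumann series.
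\end{proof}

\paragraph{Remark.} Small singular values need a larger coarse split but less relative accuracy. This is why all scales cost about the same. Put $t_0^2=200\eps_0\hl$. For $t>t_0$, \emph{the scale of $t$} is the least $a\ge0$ with $4^at^2\ge\hl$. This scale exists, and it satisfies
\begin{equation}\label{eq:scale}
t^2\ge100h\rho^2,\qquad \eta\le\eps_0\max\{1,\,4\hl/t^2\}\le\min\big\{\tfrac1{50},\ 16\eps_0(1+\lambda/t^2)\big\}.
\end{equation}

\subsection{\texttt{MEPS} for Computing $k$-SVD}

We prove (a), (b) and (c) with $C\eps$ in place of $\eps$. Running the sketch with $\eps/C$ then gives the upper bound in Theorem \ref{thm:main}, because all failure probabilities add up to less than $0.1$.

\subsubsection{Singular Values and the Optimal Error}

For $t>t_0$, put $\tilde\nu(t)=n_-(\tK(t))-r$, computed at the scale of $t$. Let $\ts_i$ be the supremum of the $t>t_0$ with $\tilde\nu(t)\ge i$, and let $\ts_i=0$ if there is no such $t$.

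\begin{theorem}[Singular values]\label{thm:sv}
For every $i$, we have $|\ts_i^2-\sigma_i^2|\le C\eps_0(\sigma_i^2+\lambda)$ and $\ts_i\le\frac32\sigma_i$.
\end{theorem}

\begin{proof}
Let $\nu(t)=\#\{i:\sigma_i>t\}$. Fix a scale and a positive $t\ge4\rho$. The two Schur complements of
\[
\begin{pmatrix}tI-\cE&U\\U^\top&\Lambda^{-1}\end{pmatrix}
\]
are $tI-\cA$ and $K(t)$. Since $tI-\cE\succ0$ and $n_-(\Lambda^{-1})=r$, additivity of inertia gives $\nu(t)=n_-(K(t))-r$. Also $K'(t)=U^\top R(t)^2U\succeq I/(7t^2)$.

Now take $t>t_0$, work at its scale, and put $t_\pm=t/(1\mp21\eta)$. By \eqref{eq:scale},
\[
t_-\ge\tfrac23t\ge4\rho,\qquad |t_\pm^2-t^2|\le C\eps_0(t^2+\lambda).
\]
Integrating $K'$ shows that $K(t_+)-K(t)$ and $K(t)-K(t_-)$ are both $\succeq(3\eta/t)I$. By Lemma \ref{lem:K}, $K(t_-)\preceq\tK(t)\preceq K(t_+)$, and so
\[
\nu(t_+)\le\tilde\nu(t)\le\nu(t_-).
\]
If $\tilde\nu(t)\ge i$, then $\sigma_i>t_-$. This gives both upper bounds on $\ts_i$. If $t>\max\{\ts_i,t_0\}$, then $\tilde\nu(t)<i$, so $\sigma_i\le t_+$. Letting $t$ decrease to $\max\{\ts_i,t_0\}$ and using $t_0^2\le800\eps_0\lambda$ gives the lower bound.
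\end{proof}

Summing these estimates does not give $\tau$, because most of $\tau$ may come from singular values below $t_0$. We recover their total from a trace.

\begin{theorem}[Optimal error]\label{thm:res}
With probability at least $0.99$ over step 3, the sketch determines $\tilde\tau$ with $|\tilde\tau-\tau|\le C\eps\tau$.
\end{theorem}

\begin{proof}
If $\hl=0$, then $\tau=0$. Otherwise put $d_{\rm eff}=\sum_i\sigma_i^2/(\sigma_i^2+\hl)$, so that
\begin{equation}\label{eq:tau}
\tau=\hl\,d_{\rm eff}-\sum_{i\le k}\frac{\hl\sigma_i^2}{\sigma_i^2+\hl}+\sum_{i>k}\frac{\sigma_i^4}{\sigma_i^2+\hl}.
\end{equation}
Replace $\sigma_i$ by $\ts_i$ in the two sums, and apply Theorem \ref{thm:sv}. Each term of the first sum changes by at most $C\eps_0\hl$. On $[0,\frac94\sigma_i^2]$, the derivative of $x^2/(x+\hl)$ is at most $\frac92\sigma_i^2/(\sigma_i^2+\hl)$. So the $i$th term of the second sum changes by at most $C\eps_0\sigma_i^2$. The total change is at most $C\eps_0\tau$.

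It remains to estimate $d_{\rm eff}$ to within $C\eps k$. Take $z=\mathrm i\hl^{1/2}$ and scale $0$. There $\Delta(z)=|z|\ge10\rho$ and $m\eta\le Chk\eps_0\le C\eps k$. By \eqref{eq:wood} and $\tr\cE=0$,
\[
-2d_{\rm eff}=\tr\big(z(zI-\cA)^{-1}-I\big)=\sum_{j\ge2}z^{-j}\tr\cE^j+z\tr\big(K(z)^{-1}K'(z)\big).
\]
Lemma \ref{lem:K} gives $\tK^{-1}=K^{-1}+O(\eta|z|)$, and Lemma \ref{lem:multi} gives $\tK'=K'+O(\eta/|z|^2)$. Using $\tK$ in the last term therefore changes it by at most $Cm\eta$. Since $|\tr\cE^j|\le m\rho^j$, the terms with $j>J$ add up to at most $m\eta$.

For $2\le j\le J$, take a family $S_1,\dots,S_J$ from step 3. Put $D_l=S_lS_l^\top$ and $T_j=\tr(D_1\cE\cdots D_j\cE)$. The observed blocks determine $T_j$, and $\E T_j=\tr\cE^j$. Reveal the $D_l$ one at a time. The $l$th martingale increment is
\[
\tr\big((D_l-I)\,\cE^{j-l+1}D_1\cE\cdots D_{l-1}\cE\big).
\]
Fact \ref{f:var} gives $\E\|XD_l\cE\|_F^2\le2\rho^2\|X\|_F^2$ for fixed $X$. So this increment has variance at most $\frac2m\cdot2^{l-1}m\rho^{2j}$, and $\operatorname{Var}T_j\le2^{j+1}\rho^{2j}$. Hence $\sum_{j=2}^Jz^{-j}T_j$ has standard deviation at most $1$. By Chebyshev's inequality, its average over the families is within $10\eps$ of its mean with probability $0.99$. We insert the real part of the resulting estimate of $d_{\rm eff}$ in \eqref{eq:tau}.
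\end{proof}

\subsubsection{Rank-$k$ Approximation}

\paragraph{Proof Sketch.} Without a gap, the projector onto the top $k$ singular vectors cannot be estimated. We use the smooth filter $F=\exp(-\theta^2B^{-1})$ with $\theta\approx\sigma_k$, defined to be $0$ on $\ker B$. From the sketch we find an implicit factor $Z$ with $ZZ^\top\approx F$ whose Gram matrix is known approximately. The leading eigenvectors of this small matrix select a nearly optimal subspace. The excess error is quadratic in a perturbation of that subspace, so accuracy $\sqrt\eta$ is enough to write it out.

\medskip
In the next two lemmas, $\theta^2\ge\eps\hl>0$ and we work at the scale of $\theta$. By \eqref{eq:scale},
\begin{equation}\label{eq:theta}
\eta\le4c_0,\qquad e^{-\theta^2/(64\rho^2)}\le4^{-h}\le\eta .
\end{equation}

\begin{lemma}[Smooth filters]\label{lem:filter}
The sketch determines symmetric matrices
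\[
H_1=U_R^\top F^{1/2}U_R+O(\eta),\qquad H_2=U_R^\top FU_R+O(\eta).
\]
It also determines $\Psi^\top V$ for some $V=F^{1/2}U_R+O(\sqrt\eta)$. None of $H_1,H_2,V$ depends on $\Phi$ or $\Psi$.
\end{lemma}

\begin{proof}
Let $f(z)=\exp(-\kappa\theta^2/z^2)$ with $\kappa\in\{\frac12,1\}$, and set $f(0)=0$. This function is analytic for $z\neq0$ and tends to $1$ at infinity. Where $|\operatorname{Im}z|\le|z|/2$, it satisfies $|f(z)|\le e^{-\theta^2/(4|z|^2)}$. Let $\mathcal C$ be the clockwise boundary of the two sectors $\{|z|\le\theta,\ |\operatorname{Im}z|\ge|z|/2\}$. Cauchy's formula in their exterior gives
\[
f(t)=1+\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{f(z)}{z-t}\,dz
\]
for real $t\ne0$, and for $t=0$ by dominated convergence. On $\mathcal C$ we have $\Delta(z)\ge|z|/2$, and $\int_{\mathcal C}|f(z)|\,|dz|/|z|\le C$. By \eqref{eq:theta}, the part with $|z|<4\rho$ contributes at most $C\eta$ to this integral. Let $\mathcal C'$ be the rest of the contour.

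On $\mathcal C'$, Lemma \ref{lem:K} gives
\[
(zI-\cA)^{-1}U=RU(I+K^{-1}M)=\sum_{j=0}^Jz^{-j-1}\cE^jU\,(I+\tK^{-1}\tM)+O(\eta/|z|),
\]
with $\|\tK^{-1}\tM\|\le C$. Therefore $f(\cA)U=\sum_{j=0}^J\cE^jU\,N_j+O(\eta)$, where
\[
N_j=\mathbf 1_{j=0}\,I+\frac1{2\pi\mathrm i}\int_{\mathcal C'}f(z)z^{-j-1}\big(I+\tK(z)^{-1}\tM(z)\big)\,dz .
\]
The sketch determines the matrices $N_j$. They are real by conjugation symmetry, and $\|N_j\|\le C(4\rho)^{-j}$. By Lemma \ref{lem:multi},
\[
\sum_j\tM_jN_j=U^\top f(\cA)U+O(\eta),\qquad \sum_jU_j^{(J/2)}N_j=f(\cA)U+O(\sqrt\eta).
\]
Since $f$ is even, $f(\cA)$ is block diagonal with lower block $F^\kappa$. We take the lower right blocks of these two sums and symmetrize the first.
\end{proof}

\begin{lemma}[An implicit factor]\label{lem:factor}
Let $\Xi$ minimize $\|H_1\Xi H_1-H_2\|$ over $0\preceq\Xi\preceq9I$. Put $Z=F^{1/2}U_R\Xi^{1/2}$ and $H=\Xi^{1/2}H_2\Xi^{1/2}$. Then $ZZ^\top=F+O(\eta)$ and $Z^\top Z=H+O(\eta)$.
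\end{lemma}

\begin{proof}
The second claim follows from Lemma \ref{lem:filter}. For the first, let the columns of $V_+$ be the right singular vectors with $\sigma_i\ge2\rho$. A unit vector $x$ in their span has the form
\[
x=A^\top u=U_R\Sigma U_L^\top u+E^\top u,\qquad \|u\|\le1/(2\rho).
\]
So $x$ is within $\frac12$ of $\range(U_R)$, and $\|U_R^\top x\|\ge\frac13$. Hence $\Gamma=(V_+^\top U_R)^+V_+^\top$ satisfies $\|\Gamma\|\le3$ and $V_+^\top(U_R\Gamma-I)=0$. On the orthogonal complement of $V_+$, the matrix $F^{1/2}$ has norm at most $\eta$ by \eqref{eq:theta}. Thus
\begin{equation}\label{eq:Gamma}
F^{1/2}U_R\Gamma=F^{1/2}+O(\eta).
\end{equation}
For a feasible $\Xi'$, put $\mathcal D(\Xi')=F^{1/2}(U_R\Xi'U_R^\top-I)F^{1/2}$. Then
\[
H_1\Xi'H_1-H_2=U_R^\top\mathcal D(\Xi')U_R+O(\eta).
\]
By \eqref{eq:Gamma}, the feasible matrix $\Gamma\Gamma^\top$ has $\mathcal D(\Gamma\Gamma^\top)=O(\eta)$. So the minimizer has $U_R^\top\mathcal D(\Xi)U_R=O(\eta)$. Using \eqref{eq:Gamma} once more,
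\[
ZZ^\top-F=\mathcal D(\Xi)=\Gamma^\top U_R^\top\mathcal D(\Xi)U_R\Gamma+O(\eta)=O(\eta).\qedhere
\]
\end{proof}

The next lemma is deterministic and is proved in Appendix \ref{app:sub}. Its bounds involve neither a gap nor $\sigma_1/\sigma_k$.

\begin{lemma}[From the filter to the Frobenius error]\label{lem:sub}
Let $\theta^2/\sigma_k^2\in[\frac12,2]$, and let $Z=F^{1/2}Z_0$ with $\|Z_0\|\le6$. Let $H$ be symmetric. Suppose that $\|ZZ^\top-F\|\le\delta$ and $\|Z^\top Z-H\|\le\delta$, where $\delta$ is below a small absolute constant. Let $Q$ hold $k$ leading orthonormal eigenvectors of $H$, and put $W=ZQ$. Then there is a matrix $L$ with $LW=I$ and $\|L\|\le C$ such that $\Pi=I-WL$ satisfies
\[
\|A\Pi\|^2\le6\theta^2,\qquad \|A\Pi\|_F^2\le\tau+C\delta\min\{k\theta^2,\tau\}.
\]
\end{lemma}

\begin{theorem}[Rank-$k$ approximation]\label{thm:lra}
With probability at least $0.96$ over $\Phi$ and $\Psi$, the sketch determines $X\in\R^{d\times k}$ and $Y\in\R^{n\times k}$ with $\|A-AXY^\top A\|_F^2\le(1+C\eps)\tau$.
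\end{theorem}

\begin{proof}
If $\hl=0$, then $A$ has rank at most $k$. Let $X$ be the first $k$ columns of $\Psi$. Almost surely $\range(AX)=\range(A)$, and we go to Step 3. Now assume $\hl>0$.

\emph{Step 1: discard negligible directions.} Let $k'$ be the number of $i\le k$ with $\ts_i^2\ge\eps\hl$. By Theorem \ref{thm:sv}, $\sigma_i^2\le C\eps\lambda$ for $k'<i\le k$. So $\tau'=\|A-A_{k'}\|_F^2\le(1+C\eps)\tau$. If $k'=0$, output $X=0$ and $Y=0$. Otherwise it is enough to solve the problem at rank $k'$ and pad with zero columns. From now on we write $k,\tau$ for $k',\tau'$ and leave $\lambda$ unchanged, so that $k\lambda\le\tau$.

Put $\theta=\ts_k$. For small $c_0$, Theorem \ref{thm:sv} gives $\theta^2/\sigma_k^2\in[\frac12,2]$. At the scale of $\theta$, \eqref{eq:scale} gives
\begin{equation}\label{eq:budget}
\eta\min\{k\theta^2,\tau\}\le16\eps_0(\tau+k\lambda)\le32\eps_0\tau .
\end{equation}
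Lemmas \ref{lem:factor} and \ref{lem:sub} provide $\Xi,Q,W,L,\Pi$ with $\|A\Pi\|_F^2\le(1+C\eps_0)\tau$. The sketch determines $\Xi$ and $Q$.

\emph{Step 2: write out the subspace.} Put $W'=V\Xi^{1/2}Q=W+O(\sqrt\eta)$ and $X=\Psi\Psi^\top W'$. By Lemma \ref{lem:filter}, the sketch determines $X$. The matrices $W'$, $L$ and $\Pi$ do not depend on $\Psi$, and $\|W'\|\le C$. We have
\[
X-W=(W'-W)+(\Psi\Psi^\top-I)W'.
\]
Recall that $\ell\ge k/\eps_0$. Fact \ref{f:amm} with $q=100k$ gives $\|LX-I\|\le\frac12$ with probability $0.99$, if $c_0$ is small. Since $\Pi W=0$, Fact \ref{f:var}, Markov's inequality and \eqref{eq:budget} give, with probability $0.99$,
\[
\|A\Pi X\|_F^2\le C\eta\min\{k\|A\Pi\|^2,\|A\Pi\|_F^2\}+C\frac k\ell\|A\Pi\|_F^2\le C\eps_0\tau .
\]
Consider the matrix $A'=AX(LX)^{-1}L$. Since $X=WLX+\Pi X$,
\[
A'=AWL+A\Pi X(LX)^{-1}L,\qquad\text{so}\qquad \|A'-AWL\|_F^2\le C\eps_0\tau .
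\]
Let $P_L$ be the orthogonal projector onto the row space of $L$. For $A''\in\{AWL,A'\}$,
\[
\|A-A''\|_F^2=\|A(I-P_L)\|_F^2+\|AP_L-A''\|_F^2 .
\]
The first term on the right is at least $\tau$. For $A''=AWL$ the left side is $\|A\Pi\|_F^2$. So the first term is at most $(1+C\eps_0)\tau$, and $\|AP_L-AWL\|_F^2\le C\eps_0\tau$. Taking $A''=A'$ now gives $\|A-A'\|_F^2\le(1+C\eps_0)\tau$. The columns of $A'$ lie in $\range(AX)$.

\emph{Step 3: find the second factor.} Since $X$ is $\Psi$ times a determined matrix, the block $\Phi^\top A\Psi$ determines $Y^\top=(\Phi^\top AX)^+\Phi^\top$. Let $Q_X$ be an orthonormal basis of $\range(AX)$, and put $A_\perp=(I-Q_XQ_X^\top)A$. We have shown that $\|A_\perp\|_F^2\le(1+C\eps_0)\tau$. With probability $0.99$, $\|Q_X^\top\Phi\Phi^\top Q_X-I\|\le\frac12$, and then
\[
A-AXY^\top A=A_\perp-Q_X(Q_X^\top\Phi\Phi^\top Q_X)^{-1}Q_X^\top(\Phi\Phi^\top-I)A_\perp .
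\]
The two terms are orthogonal. By Fact \ref{f:var} and Markov's inequality, with probability $0.99$ the second has squared Frobenius norm at most $C(k/\ell)\|A_\perp\|_F^2\le C\eps_0\tau$.
\end{proof}

\section{\texttt{MEPS} as Sketch-and-Precondition}\label{sec:precond}

When $A$ can be read again, the sketch can drive an iteration to any accuracy. Inverse iteration needs solutions of $(zI-\cA)x=b$. For $b=\binom0v$, the lower block of $x$ is $z(z^2I-B)^{-1}v$. At the scale of $|z|$, start from $y_0=0$ and set
\begin{equation}\label{eq:iter}
y_{q+1}=\underbrace{\tK^{-1}}_{\text{sketched inverse}}\Big(\underbrace{(\tK-K)\,y_q}_{\text{sketching error}}+\,U^\top Rb\Big),\qquad x_q=R(b+Uy_q).
\end{equation}
As in \texttt{EPSI}, the exact solution is a fixed point for every invertible $\tK$. The quality of the sketch affects only the rate.

\begin{theorem}[Convergence rate]\label{thm:precond}
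Let $z\in\mathbb C$ satisfy $\Delta(z)>0$ and
\[
\gamma(z):=\frac{\eps\,(|z|^2+\lambda)}{|z|\,\Delta(z)}\le\frac12 .
\]
Simultaneously for all such $z$ and all $b$, the iteration \eqref{eq:iter} is well defined and
\[
\|x_q-(zI-\cA)^{-1}b\|\le86\,\gamma(z)^q\,\|b\|/\Delta(z).
\]
\end{theorem}

\begin{proof}
Since $\Delta(z)\le|z|$, the hypothesis gives $|z|^2\ge2\eps\lambda$. So $|z|>t_0$ for small $c_0$. By \eqref{eq:scale}, $72\eta|z|/\Delta\le\gamma(z)$ once $c_0\le1/1152$, and Lemma \ref{lem:K} applies. Put $y_*=K^{-1}U^\top Rb$. Then
\[
y_{q+1}-y_*=(I-\tK^{-1}K)(y_q-y_*),
\]
so $\|y_q-y_*\|\le\gamma(z)^q\|y_*\|$. By \eqref{eq:wood}, the exact solution is $R(b+Uy_*)$. Finally, $\|RU\|\le8/(3|z|)$ and $\|y_*\|\le32|z|\|b\|/\Delta$.
\end{proof}

\paragraph{Remark.} Each update of $y_q$ applies $R$ once. This is a geometric series in $\cE/z$ with ratio at most $\frac1{10}$, and each term costs $O(1)$ products with $A$ and $A^\top$. At $z=(\sigma_k+\sigma_{k+1})/2$ we have $|z|\Delta(z)=(\sigma_k^2-\sigma_{k+1}^2)/4$. Writing $\eps=k/w$, a sketch of $\widetilde O(w^2)$ numbers therefore gives
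\[
\gamma(z)\le\frac{4(k\sigma_k^2+\tau)}{w\,(\sigma_k^2-\sigma_{k+1}^2)} .
\]
This bound improves linearly with $w$, which is the behavior sought in \cite{XL25}. The distortion of a $w\times w$ bilinear sketch improves only like $w^{-1/2}$. A full Nystr\"om sketch can still give a better rate when the spectrum decays quickly, but it stores $dw$ numbers.

\section{Optimality of the Sketch Size}\label{sec:lower}

Li and Woodruff \cite{LW16} used tall Gaussian matrices with a planted spike to prove an $\Omega(k^2/\eps^2)$ bound for sketching the operator norm of a matrix with $k$ columns. We plant a direction of reduced variance, which also covers (b) and (c).

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le1/2000$, $d>k$ and $n\ge Ck/\eps^2$. Suppose that a linear sketch of size $N$ achieves one of (a), (b), (c) of Theorem \ref{thm:main} with probability $0.9$ for every $A\in\R^{n\times d}$. Then $N\ge10^{-8}k^2/\eps^2$.
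\end{theorem}

\begin{proof}
By padding with zero columns, we may assume $d=k+1$. Then $\tau=\sigma_d^2$. Put $\beta=1000\eps\le\frac12$. Let $G$ have independent standard normal entries, let $v$ be uniform on the unit sphere of $\R^d$, and put
\[
A_v=G(I-\beta vv^\top)^{1/2}.
\]
With probability $0.99$, $(1-\eps)nI\preceq G^\top G\preceq(1+\eps)nI$.

Fix the randomness of the sketch. We may assume that it records $\langle S_a,A\rangle$ for matrices $S_1,\dots,S_N$ that are orthonormal in the Frobenius inner product. The sketch of $G$ has law $\mathcal N(0,I)$. Given $v$, the sketch of $A_v$ has law $\mathcal N(0,I-\beta\Gamma_v)$, where $(\Gamma_v)_{ab}=\langle S_av,S_bv\rangle$. Over any orthonormal basis $e_1,\dots,e_d$ we have $\sum_i\Gamma_{e_i}=I$. Hence $0\preceq\Gamma_v\preceq I$ and $\E\tr\Gamma_v=N/d$.

\emph{Tasks (a) and (b).} Either task estimates $\sigma_d^2$ up to a factor $1\pm2\eps$. On the event above, $\sigma_d^2\ge(1-\eps)n$ for $G$, and $\sigma_d^2\le(1+\eps)(1-\beta)n$ for $A_v$. So the sketch distinguishes $G$ from $A_v$, with both error probabilities at most $0.11$ on average over its randomness.

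Suppose that $N\le d^2/(100\beta^2)$. Condition $v$ on $\tr\Gamma_v\le10N/d$, an event of probability at least $0.9$, and let $v'$ be an independent copy. The $\chi^2$ divergence of the resulting mixture from $\mathcal N(0,I)$ is
\[
\chi^2=\E\det(I-\beta^2\Gamma_v\Gamma_{v'})^{-1/2}-1\le\E\big[e^{\beta^2\tr(\Gamma_v\Gamma_{v'})}-1\big].
\]
For fixed $v$, the function $\tr(\Gamma_v\Gamma_{v'})$ is a positive semidefinite quadratic form in $v'$ with trace $\tr\Gamma_v$. Removing the conditioning on $v'$ costs a factor of at most $\frac{10}9$. By convexity, the expectation is then largest when the form has rank one. The even moments of $\sqrt d\,v_1'$ are at most those of a standard normal variable. Hence
\[
\chi^2\le\tfrac{10}9\big[(1-20\beta^2N/d^2)^{-1/2}-1\big]\le0.14 .
\]
The sketches of $G$ and $A_v$ are therefore within total variation distance $\frac12\sqrt{0.14}+0.1<0.3$, for every realization of the sketch. This contradicts the error probabilities above.

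\emph{Task (c).} Let $A=A_v$, and let $x$ be a unit vector orthogonal to the columns of $X$. The vector $u=AB^{-1}x$ is orthogonal to $\range(AX)$. So, with $\beta'=\beta/(1-\beta)$,
\[
\|A-AXY^\top A\|_F^2\ge\frac{\|u^\top A\|^2}{\|u\|^2}=\frac1{x^\top B^{-1}x}\ge\frac{(1-\eps)n}{1+\beta'\langle x,v\rangle^2}.
\]
Since $\tau\le(1+\eps)n/(1+\beta')$, success forces $1-\langle x,v\rangle^2\le3\eps/\beta\le0.01$. For some fixed choice of the randomness of the sketch, this happens with probability at least $0.89$. For a vector $x$ that is independent of $v$, it happens with probability at most $10^{-(d-1)}$.

The mutual information between $v$ and the sketch is at most
\[
\E\,\mathrm{KL}\big(\mathcal N(0,I-\beta\Gamma_v)\,\big\|\,\mathcal N(0,I)\big)\le\tfrac12\beta^2\,\E\tr\Gamma_v^2\le\frac{\beta^2N}{2d}.
\]
Fano's inequality gives $0.89(d-1)\ln10\le\beta^2N/(2d)+\ln2$. Since $d\ge2$, this implies $N\ge d^2/\beta^2$.
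\end{proof}

\section{Conclusion}

Up to powers of $\log(1/\eps)$, a linear sketch of $k^2/\eps^2$ numbers gives the singular values, the optimal rank-$k$ error and the coefficients of a near-optimal rank-$k$ approximation of an arbitrary matrix, in the sense of Theorem \ref{thm:main}. For small $\eps$ and large matrices, no smaller linear sketch does any of these. The same sketch is a dimension-free preconditioner for shifted inverse iteration. The saving comes from sketching the powers of a coarse approximation error at several accuracies.

Our bounds count real numbers in exact arithmetic and treat the random matrices as freely available. We have not analyzed running time or finite precision, and we report no experiments. The exponent $15$ is not optimized, and we do not know whether any logarithmic factor is necessary.

\appendix

\section{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

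We first record a regression bound. Let $Q$ have at most $q$ orthonormal columns, let $Q^\top X=0$, and let $S$ be Gaussian of width $Cq$. By Fact \ref{f:amm} with $\alpha=\frac14$, with probability $1-2e^{-q}$ we have $\|Q^\top SS^\top Q-I\|\le\frac12$ and
\[
\|(S^\top Q)^+S^\top X\|=\|(Q^\top SS^\top Q)^{-1}Q^\top(SS^\top-I)X\|\le\|X\|_{(q)}/\sqrt2 .
\]
The matrix on the left has rank at most $q$, so
\begin{equation}\label{eq:reg}
\|(S^\top Q)^+S^\top X\|_{(q)}\le\|X\|_{(q)} .
\end{equation}

Put $q_1=48s$ and $q_2=Cq_1$. Draw a Gaussian $T$ of width $q_2$ and Gaussian $S,T'$ of width $Cq_2$. Record $S^\top AT$ and $S^\top AT'$, and define
\[
\hat A=AT(S^\top AT)^+S^\top A,\qquad E=A-\hat A,\qquad \Omega=\begin{pmatrix}0&S\\T&0\end{pmatrix},\qquad m=2q_2 .
\]

\emph{The error.} Let $V_1$ hold the top $\min\{q_1,d\}$ right singular vectors of $A$, and put $X_1=A(I-V_1V_1^\top)$. Then
\[
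\|X_1\|_{(q_1)}^2\le\frac\tau{q_1-k}+\frac\tau{q_1}\le\frac{3\tau}{q_1}.
\]
We have $A-AT(V_1^\top T)^+V_1^\top=X_1-X_1T(V_1^\top T)^+V_1^\top$. By \eqref{eq:reg}, this matrix has $(q_1)$-norm at most $2\|X_1\|_{(q_1)}$. Let $Q$ be an orthonormal basis of $\range(AT)$. Multiplying on the left by $I-QQ^\top$ shows that $X_2=(I-QQ^\top)A$ satisfies the same bound.

When $S^\top Q$ is injective, $\hat A=Q(S^\top Q)^+S^\top A$, and so $E=X_2-Q(S^\top Q)^+S^\top X_2$. By \eqref{eq:reg} again,
\[
\|\cE\|_{(m)}^2=\|E\|_{(q_2)}^2\le4\|X_2\|_{(q_2)}^2\le16\|X_1\|_{(q_1)}^2\le\tau/s .
\]

\emph{The factors.} By Fact \ref{f:amm}, $S^\top$ preserves squared lengths up to a factor $1\pm\frac12$ on the column space of $\hat A$. The matrix $T'^\top$ does the same on its row space. So $S^\top\hat AT'$ has the same rank $r\le q_2$ as $\hat A$, and the sketch determines it. Let $P_1\Sigma P_2^\top$ be its compact singular value decomposition, and put
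\[
U_L=\hat AT'P_2\Sigma^{-1},\qquad U_R=\hat A^\top SP_1\Sigma^{-1}.
\]
Then $S^\top U_L=P_1$ and $T'^\top U_R=P_2$. Hence $U_L$ and $U_R$ are bases of the column and row spaces of $\hat A$, with singular values in $[\frac12,2]$. Write $\hat A=U_LXU_R^\top$. Multiplying by $S^\top$ and $T'$ shows that $X=\Sigma$.

Finally, $U_L$ is $AT$ times a determined matrix, and $U_R$ is $A^\top S$ times a determined matrix. Since $\cA\Omega=\diag(AT,A^\top S)$, this gives $C_U$. \qed

\section{Proof of Lemma \ref{lem:sub}}\label{app:sub}

Let $v_1,\dots,v_d$ be the right singular vectors of $A$, and let $P_k$ be the orthogonal projector onto the first $k$ of them. Put $u_i=\theta^2/\sigma_i^2\in(0,\infty]$. The eigenvalues of $F$ are $f_i=e^{-u_i}$, and $f_k\in[e^{-2},e^{-1/2}]$.

\emph{Step 1: backward error.} Let $\Theta=Q^\top HQ$. By Weyl's inequality, $Z$ has at least $k$ columns, and the diagonal entries of $\Theta$ are within $2\delta$ of $f_1,\dots,f_k$. We have
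\[
W^\top W=\Theta+O(\delta),\qquad FW=ZZ^\top ZQ+O(\delta)=W\Theta+O(\delta).
\]
Thus $\|W\|$ and $\|W^+\|$ are at most $C$. Let $P$ be the orthogonal projector onto $\range(W)$, and put $P^\perp=I-P$. Then $\|P^\perp FP\|\le C\delta$. Also
\[
W^\top(F-f_kI)W=\Theta(\Theta-f_kI)+O(\delta)\succeq-C\delta I,
\]
so $PFP\succeq(f_k-C\delta)P$.

Let $x$ be a unit vector orthogonal to $\range(W)$. Then $y=Z^\top x$ is orthogonal to the columns of $Q$, so
\[
\|y\|^4=(x^\top Zy)^2\le\|Zy\|^2\le(f_k+3\delta)\|y\|^2 .
\]
It follows that
\begin{equation}\label{eq:perp}
x^\top Fx\le\|y\|^2+\delta\le f_k+4\delta .
\end{equation}
Consequently $\range(W)$ is a leading $k$-dimensional eigenspace of
\[
F'=PFP+P^\perp FP^\perp+C\delta(P-P^\perp),\qquad\text{and}\qquad\|F'-F\|\le C\delta .
\]

\emph{Step 2: loss in the filter.} Since $\tr(F'P)\ge\tr(F'P_k)$,
\[
\tr F(P_k-P)\le\tr(F-F')(P_k-P)\le C\delta\|P_k-P\|_*=2C\delta\|(I-P_k)P\|_* .
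\]
The last norm is at most $k$. Since $P=F^{1/2}Z_0QW^+$, it is also at most
\[
C\|(I-P_k)F^{1/2}\|_*=C\sum_{i>k}e^{-u_i/2}\le C\sum_{i>k}1/u_i=C\tau/\theta^2 .
\]
Therefore $\tr F(P_k-P)\le C\delta\min\{k,\tau/\theta^2\}$.

Next let $G=B(B+\theta^2I)^{-1}$, with eigenvalues $g_i=1/(1+u_i)$. Put $\omega_i=1-v_i^\top Pv_i$ for $i\le k$ and $\omega_i=v_i^\top Pv_i$ for $i>k$. Since $\tr P=\tr P_k$,
\[
\tr F(P_k-P)=\sum_i|f_i-f_k|\,\omega_i,\qquad \tr G(P_k-P)=\sum_i|g_i-g_k|\,\omega_i .
\]
If $u_i\le3$, then $|g_i-g_k|\le|u_i-u_k|\le e^3|f_i-f_k|$. If $u_i>3$, then $|g_i-g_k|\le1$ and $|f_i-f_k|\ge e^{-2}-e^{-3}$. Hence
\begin{equation}\label{eq:lossG}
\tr G(P_k-P)\le C\delta\min\{k,\tau/\theta^2\}.
\end{equation}

\emph{Step 3: loss in the matrix.} Let $W_\perp$ be an orthonormal basis of $\range(W)^\perp$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W_\perp^\top GW_\perp$. By interlacing, $\mu_j\ge g_{k+j}$. Moreover $\sum_j(\mu_j-g_{k+j})=\tr G(P_k-P)$. The inequality $u/(1+u)\ge\frac12(1-e^{-u})$ gives $I-G\succeq\frac12(I-F)$. With \eqref{eq:perp} and small $\delta$, this yields $\mu_1\le\frac56$.

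Put $B_\theta=B+\theta^2I$ and $L=(W^\top B_\theta W)^{-1}W^\top B_\theta$. Then $LW=I$, and the Schur complement formula gives
\[
\Pi^\top B_\theta\Pi=W_\perp(W_\perp^\top B_\theta^{-1}W_\perp)^{-1}W_\perp^\top .
\]
Since $B_\theta^{-1}=(I-G)/\theta^2$, the nonzero eigenvalues of this matrix are $\theta^2/(1-\mu_j)\le6\theta^2$. So $\|A\Pi\|^2\le6\theta^2$ and $\|\Pi\|^2\le6$. It follows that $L=W^+(I-\Pi)$ has norm at most $C$.

From $W_\perp^\top\Pi=W_\perp^\top$ we get $\|\Pi\|_F^2\ge d-k$. The derivative of $\mu/(1-\mu)$ is at most $36$ on $[0,\frac56]$. Therefore
\[
\|A\Pi\|_F^2=\tr(\Pi^\top B_\theta\Pi)-\theta^2\|\Pi\|_F^2\le\theta^2\sum_j\frac{\mu_j}{1-\mu_j}
\le\theta^2\sum_{i>k}\frac{g_i}{1-g_i}+36\,\theta^2\tr G(P_k-P).
\]
The first term on the right equals $\tau$, and \eqref{eq:lossG} bounds the second. \qed

\end{document}
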